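# COMPLEMENTARITY PROBLEMS THAT OBEY THE MANGASARIAN–McLINDEN BOUNDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Mangasarian and McLinden bounded the solutions $(\bar z,\bar w)$ of a monotone complementarity problem by any feasible point $(z,w)$, using the inequality $\bar zw+z\bar w\le zw$. We ask which other problems obey such bounds, and whether the bounds alone make a problem easy. A continuous map on $R^k$ satisfies the inequality up to a constant factor, for all translates of the problem, exactly when its handicap is finite. Half of the inequality defines a strictly larger class of matrices and already yields an algorithm. If for each $i$ one of $\bar z_iw_i\le\gamma zw$ and $z_i\bar w_i\le\gamma zw$ holds for all right-hand sides, with $\gamma\ge1$, then a linear complementarity problem of encoding length $L$ can be solved in time $\sqrt\gamma\,L^{O(1)}$.

More generally, column sufficient problems are solved in time $(1+\theta^*)L^{O(1)}$ whenever a one-sided parameter $\theta^*$ is finite. This parameter is at most $\frac12\sqrt{1+4\kappa^*}$, where $\kappa^*$ is the optimized handicap, and it can be zero when $\kappa^*$ is exponentially large. It is zero for all K-matrices and all Hessenberg P-matrices.

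AMS Classification: 90C33, 90C51, 90C60

Key Words: Complementarity, bounds, sufficient matrices, handicap, polynomial time

## SIGNIFICANCE AND EXPLANATION

The known analyses of interior point methods for sufficient matrices limit how fast a variable can rise and how fast it can fall. A bound on solutions supplies one of these two limits. One is enough, because a quantity confined to a short interval cannot fall much farther in total than it rises.

## 1. The Maps Which Obey the Bounds

For a continuous $F\colon R^k\to R^k$, $k\ge2$, and $z^0,q\in R^k$, consider the complementarity problem

$$w=F(z+z^0)+q\ge0,\quad z\ge0,\quad zw=0. \tag{1.1}$$

Juxtaposition of vectors denotes the scalar product. A pair $(z,w)$ is feasible if it satisfies (1.1) except possibly for $zw=0$. The bounds of Mangasarian and McLinden [11, Theorem 1.1] are read off from the case $c=1$ of the inequality

$$\bar zw+z\bar w\le c\,zw\quad\text{for all feasible }(z,w)\text{ and all solutions }(\bar z,\bar w), \tag{1.2}$$

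which they prove for monotone $F$. We take the inequality as the hypothesis and ask what follows from it. This section identifies the maps concerned. Section 2 shows that, for linear problems, half of the inequality suffices for an efficient algorithm.

Let $c(F)$ be the least $c\ge1$ such that (1.2) holds for all $z^0,q$. A *chord* of $F$ is a pair $(x,y)=(z^2-z^1,F(z^2)-F(z^1))$. With $a_\pm:=\max\{\pm a,0\}$, put

$$P(x,y):=\sum_i(x_iy_i)_+,\qquad N(x,y):=\sum_i(x_iy_i)_-.$$

The *handicap* $\kappa(F)$ is the least $\kappa\ge0$ such that $N\le(1+4\kappa)P$ on all chords. This is the $P_*(\kappa)$ condition of [8]. Both $c(F)$ and $\kappa(F)$ may be infinite.

**1.1 Theorem** For every continuous $F\colon R^k\to R^k$,

$$c(F)\le1+4\kappa(F)\le2c(F).$$

Each inequality is an equality for some linear maps of finite handicap.

**Proof** Call a chord *admissible* if no index has both $x_i<0$ and $y_i<0$. We claim that (1.2) holds for all $z^0,q$ if and only if $N\le cP$ on admissible chords. Given an admissible chord, set

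$$z=x_+,\quad w=y_+,\quad\bar z=x_-,\quad\bar w=y_-,\quad z^0=z^1-\bar z,\quad q=\bar w-F(z^1). \tag{1.3}$$

Then $(z,w)$ is feasible, $(\bar z,\bar w)$ is a solution, $zw=P$ and $\bar zw+z\bar w=N$. Conversely, a feasible point and a solution give the admissible chord $(x,y)=(z-\bar z,w-\bar w)$. Here $x_iy_i\le z_iw_i$, so $P\le zw$ and

$$\bar zw+z\bar w=zw+N-P\le zw+(c-1)P\le c\,zw.$$

This proves the claim and the first inequality.

Now let $c=c(F)<\infty$. Every chord with $x\ne0$ has an index with $x_i\ne0$ and $x_iy_i\ge0$, since otherwise it would be admissible with $P=0<N$. Hence for each positive diagonal matrix $D$ the map $H(z):=D^{-1}z+DF(z)$ is injective.

The map $H$ is also proper, by a standard argument (see [5]). From an unbounded sequence extract one in which each coordinate is bounded or tends to $\pm\infty$. For a term $z$, let $\hat z$ be $z$ with the unbounded coordinates replaced by zero. Along a further subsequence some unbounded coordinate satisfies $z_i(F_i(z)-F_i(\hat z))\ge0$, and then $|H_i(z)|\to\infty$. So the image of $H$ is closed. It is open by invariance of domain, and therefore equals $R^k$.

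Take any chord $(x,y)$ from $z^1$ to $z^2$, and let $r=D^{-1}x+Dy$. Choose $z^3$ with

$$H(z^3)=H(z^1)+r_+=H(z^2)+r_-.$$

The chord $(x',y')$ from $z^1$ to $z^3$ has $D^{-1}x'+Dy'=r_+\ge0$. So it is admissible and $4P(x',y')\le\|r_+\|_2^2$. Thus

$$\|D^{-1}x'-Dy'\|_2^2=\|r_+\|_2^2+4N(x',y')-4P(x',y')\le c\|r_+\|_2^2.$$

The same holds with $r_-$ for the chord from $z^2$ to $z^3$. Since $(x,y)$ is the difference of these two chords,

$$4N(x,y)\le\|D^{-1}x-Dy\|_2^2\le c(\|r_+\|_2+\|r_-\|_2)^2\le2c\|r\|_2^2.$$

The infimum of $\|r\|_2^2$ over $D$ is $4P(x,y)$, which gives the second inequality.

Monotone maps give equality on the left. For equality on the right take $F(x)=(x_1,x_2,x_3+2x_1-2x_2)$. Admissible chords have $x_1,x_2\ge0$, so $N\le(x_1-x_2)^2\le P$ and $c(F)=1$. The chord with $x=(1,-1,-2)$ has $N=2P$. □

The first inequality is a familiar computation in the theory of $P_*(\kappa)$ problems, and the second is its converse. By Väliaho's theorem [15], the matrices with $c<\infty$ are therefore exactly the sufficient matrices.

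From now on we consider the linear problem

$$w=Mz+q\ge0,\quad z\ge0,\quad zw=0, \tag{1.4}$$

and split (1.2) into its terms. For $\gamma\ge1$ consider the conditions

$$(A_i)\quad\bar z_iw_i\le\gamma\,zw,\qquad\qquad(B_i)\quad z_i\bar w_i\le\gamma\,zw,$$

each required for all $q$, all feasible points and all solutions. We say that $M$ *obeys half of the bounds* with constant $\gamma$ if for every $i$ at least one of $(A_i)$ and $(B_i)$ holds.

Recall [3] that a P-matrix has positive principal minors, a $P_0$-matrix has nonnegative ones, and a K-matrix is a P-matrix with nonpositive off-diagonal entries. A matrix is column sufficient if $x_i(Mx)_i\le0$ for all $i$ forces all these products to vanish. P-matrices are column sufficient, and column sufficient matrices are $P_0$.

For a $P_0$-matrix $M$ and a positive diagonal $D$, let $G(D):=(I+DMD)^{-1}$. For $i\ne j$ define

$$\theta^\pm_{ij}:=\sup_D\,\pm G_{ij}(D),\qquad\theta_{ij}:=\min\{\theta^+_{ij},\theta^-_{ij}\},$$

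$$\theta(M):=\max_{i\ne j}\theta_{ij},\qquad\theta^*(M):=\inf_S\theta(S^2M),$$

where $S$ is also positive diagonal. These numbers lie in $[0,\infty]$, since $G(D)\to I$ as $D\to0$. Ma, Végh and Vladu [9, Theorem 1.1] showed that $\sup_D\|G(D)\|_2$ determines the handicap. In contrast, $\theta$ allows each entry to be arbitrarily large on one side.

For $B\subset\{1,\dots,k\}\setminus\{i,j\}$, write $Bi$ for $B\cup\{i\}$, and put

$$p_B:=\det M_{BB},\qquad m_B:=\det\begin{pmatrix}M_{ij}&M_{iB}\\M_{Bj}&M_{BB}\end{pmatrix},\qquad g_B:=\sqrt{p_Bp_{Bij}}+\sqrt{p_{Bi}p_{Bj}},$$

with $p_\emptyset=1$. Let $d_l:=D_{ll}^2$.

**1.2 Lemma** Let $M$ be a $P_0$-matrix and $i\ne j$.

(a) $\theta^\pm_{ij}=\max_B(\mp m_B)_+/(2g_B)$, where $0/0=0$ and $a/0=\infty$ for $a>0$.

(b) $\theta^\pm_{ij}(S^2M)=\theta^\pm_{ij}(M)\,s_i/s_j$ for $S=\operatorname{diag}(s)$, $s>0$.

(c) If $\theta_{ij}\le t$, then $|d_l\,\partial G_{ij}/\partial d_l|\le t+|G_{ij}|$ for all $l$ and $D$. In all cases $0<G_{jj}\le1$ and $|d_l\,\partial G_{jj}/\partial d_l|\le1$.

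**Proof** (a) With $d^B:=\prod_{l\in B}d_l$, Cramer's rule gives

$$G_{ij}=\frac{-\sqrt{d_id_j}\,\sum_Bd^Bm_B}{\sum_Bd^B(p_B+d_ip_{Bi}+d_jp_{Bj}+d_id_jp_{Bij})}. \tag{1.5}$$

The denominator is $\det(I+DMD)\ge1$. A polynomial that is affine in each variable is nonnegative on the positive orthant exactly when its coefficients are nonnegative. Hence, for $t\ge0$, we have $\pm G_{ij}\le t$ for all $D$ exactly when

$$\mp m_B\le t\,(p_B+d_ip_{Bi}+d_jp_{Bj}+d_id_jp_{Bij})/\sqrt{d_id_j}$$

for all $B,d_i,d_j$. Since $d_id_j$ and $d_i/d_j$ vary independently, the infimum of the right side is $2tg_B$.

(b) We have $(I+DS^2MD)^{-1}=S\,G(DS)\,S^{-1}$.

(c) A quotient $f(d)=(\alpha+\beta d)/(\alpha'+\beta'd)$ with nonnegative coefficients satisfies $|df'(d)|\le f(d)$ for $d>0$. Choose the sign $\sigma$ so that $t-\sigma G_{ij}\ge0$ for all $D$. For $l\ne i,j$, this function is such a quotient in $d_l$, by (1.5). For $l=i$ or $j$, (1.5) gives $|d_l\,\partial G_{ij}/\partial d_l|\le|G_{ij}|/2$ directly. Finally, $G_{jj}$ is the sum of the terms of $\det(I+DMD)$ free of $d_j$, divided by the whole determinant. So it lies in $(0,1]$ and is such a quotient in each $d_l$. □

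By (a), the numbers $\theta^\pm_{ij}$ are finite and continuous on the set of P-matrices.

**1.3 Theorem**

(a) Let $M$ obey half of the bounds with constant $\gamma$. Then $M$ is column sufficient. For all $j\ne i$, $(A_i)$ implies $\theta^-_{ij}\le\sqrt\gamma/2$ and $(B_i)$ implies $\theta^+_{ij}\le\sqrt\gamma/2$. Hence $\theta(M)\le\sqrt\gamma/2$.

(b) Conversely, let $M$ be a P-matrix with $\theta^-_{ij}\le\beta$ for all $i\ne j$. Then $\bar zw\le\max\{1,k^2\beta^2\}\,zw$ for all $q$, all feasible points and all solutions.

**Proof** (a) Suppose $y=Mx$, all $x_ly_l\le0$, and $x_iy_i<0$. Both chords $\pm(x,y)$ are admissible with $P=0$. By (1.3) one of them violates $(A_i)$ and the other violates $(B_i)$. So $M$ is column sufficient.

Next let $u=G(D)e_j$, where $e_j$ is the $j$th unit vector. The chord $x=Du$, $y=Mx=D^{-1}(e_j-u)$ is admissible with $P\le1/4$. For $i\ne j$, the points (1.3) have $\bar z_iw_i=(u_i)_-^2$ and $z_i\bar w_i=(u_i)_+^2$. The bounds follow.

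(b) Let $(x,y)=(z-\bar z,w-\bar w)$. If $x_i<0$ then $\bar w_i=0$, so $x_-w=x_-y_+$. Also $x_+w\ge x_+y_+=P$. Hence

$$\bar zw=zw-xw\le zw-P+x_-y_+.$$

As $P\le zw$, it suffices to prove $x_-y_+\le k^2\beta^2P$.

Let $J_1=\{i\mid x_i<0<y_i\}$ and $J_2=\{j\mid x_j>0,\ y_j>0\}$. Take a sequence of matrices $D$ with $d_l=|x_l/y_l|$ when $x_ly_l\ne0$, and with $x_l/D_{ll}\to0$ and $D_{ll}y_l\to0$ otherwise. Then $r=D^{-1}x+Dy$ tends to $2\sqrt{x_jy_j}$ on $J_2$ and to zero elsewhere. Since $D^{-1}x=G(D)r$ and $G(D)$ is bounded, each $i\in J_1$ satisfies

$$\sqrt{|x_iy_i|}\le2\beta\sum_{j\in J_2}\sqrt{x_jy_j}\le2\beta\sqrt{|J_2|P}.$$

Thus $x_-y_+\le4|J_1||J_2|\beta^2P\le k^2\beta^2P$. □

E.-Nagy and Végh [4] introduced the optimized handicap $\kappa^*(M):=\inf_S\kappa(S^2M)$. By Theorems 1.1 and 1.3(a), both $\theta^+_{ij}$ and $\theta^-_{ij}$ are at most $\frac12\sqrt{1+4\kappa(M)}$. Lemma 1.2(b) then gives, for sufficient $M$,

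$$4\theta^*(M)^2\le1+4\kappa^*(M),\qquad4\theta^+_{ij}\theta^-_{ji}\le1+4\kappa^*(M). \tag{1.6}$$

Example 2.5 shows that no bound on $\kappa^*$ follows from a bound on $\gamma$ or on $\theta^*$.

## 2. Solving Linear Problems from Half of the Bounds

We follow a weighted interior path, as target-following methods do [7], lowering one complementary product at a time. The logarithm of each variable is then almost monotone and has a short range, so the path is short. Near monotonicity of the central path is a known tool in linear programming [16] and for bounded handicap [9]. Here only a one-sided estimate is available.

In this section $\|\cdot\|$ is the maximum norm, $e$ is the vector of ones, and $\circ$ and quotients of vectors act componentwise.

We first describe one step. Let $A$ be an $n\times n$ $P_0$-matrix, let $x>0$ and $y=Ax+b>0$, and put $a=x\circ y$. Fix an index $j$ with $a_j\le9a_i$ for all $i$. Let

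$$\delta:=\frac1{12n},\qquad Q:=\{\zeta=(\xi,\eta)\in R^{2n}\mid\|\zeta\|\le\delta\}.$$

For $\zeta\in Q$ put $\tilde x=x\circ(e+\xi/2)$ and $\tilde y=y\circ(e+\eta/2)$, solve

$$\tilde y\circ\Delta x+\tilde x\circ\Delta y=-a_je_j,\qquad\Delta y=A\Delta x, \tag{2.1}$$

and define $\Phi(\zeta):=(\Delta x/x,\Delta y/y)$. If $\zeta=h\Phi(\zeta)$, then $(\tilde x,\tilde y)$ is the midpoint of the step $h(\Delta x,\Delta y)$. That step multiplies $a_j$ by $1-h$ and leaves the other products unchanged. This is the classical exactness of the implicit midpoint rule on quadratic functions.

**2.1 Lemma** Let $t\ge1$ and $h:=\delta/(2t+2\|\Phi(0)\|)$.

(a) With $D^2=\operatorname{diag}(\tilde x/\tilde y)$ and $G=(I+DAD)^{-1}$,

$$\Phi_i=-\omega_iG_{ij},\qquad\Phi_{n+i}=\omega_{n+i}(G_{ij}-I_{ij}),$$

where $0<\omega_\nu\le4$ on $Q$ for every $\nu$.

(b) If $i=j$ or $\theta_{ij}(A)\le t$, then for $\nu\in\{i,n+i\}$ and $\zeta,\zeta'\in Q$,

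$$|h\Phi_\nu(\zeta)|\le\delta,\qquad|h\Phi_\nu(\zeta)-h\Phi_\nu(\zeta')|\le\tfrac12\|\zeta-\zeta'\|. \tag{2.2}$$

**Proof** System (2.1) says that $(I+DAD)D^{-1}\Delta x=-a_j(\tilde x_j\tilde y_j)^{-1/2}e_j$. This gives (a), with

$$\omega_i,\ \omega_{n+i}=\Big(\frac{a_j}{a_i}\Big)^{1/2}\Big(\frac{1+\xi_i/2}{1+\eta_i/2}\Big)^{\pm1/2}\big((1+\xi_j/2)(1+\eta_j/2)\big)^{-1/2}.$$

Each coordinate of $\zeta$ affects just one $d_l$. The derivatives of $\ln d_l$ and $\ln\omega_\nu$ with respect to that coordinate have modulus at most $2/3$. So under the hypothesis of (b), Lemma 1.2(c) bounds every partial derivative of $\Phi_\nu$ in modulus by

$$\tfrac23|\Phi_\nu|+\tfrac23(4t+|\Phi_\nu|)\le3(t+|\Phi_\nu|).$$

Gronwall's inequality along the segment from $0$ to $\zeta$ gives

$$h(t+|\Phi_\nu(\zeta)|)\le\exp(6n\delta)\,h(t+|\Phi_\nu(0)|)\le\delta.$$

Hence each of the $2n$ partial derivatives of $h\Phi_\nu$ has modulus at most $3\delta$ on $Q$. Since $6n\delta=1/2$, (2.2) follows. □

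Let $L$ be the binary encoding length of $(M,q)$. For integer data, $k^2\le L$ and every subdeterminant of $[M\ q]$ has modulus at most $2^L$.

**2.2 Lemma** Let $M,q$ be integral, $M$ column sufficient, and $t\ge1$ an integer. In $t(L+\log t)^{O(1)}$ bit operations one can solve (1.4), or conclude correctly that it has no solution, or find $i\ne j$ with $\theta_{ij}(M)>t$.

**Proof** *The enlarged problem.* We use the artificial problem of [8]. Let $n=2k$, $\rho=2^{L+1}$ and

$$A=\begin{pmatrix}M&I\\-I&0\end{pmatrix},\quad b=\begin{pmatrix}q\\\rho e\end{pmatrix},\quad x=\begin{pmatrix}z\\v\end{pmatrix},\quad y=Ax+b=\begin{pmatrix}w\\\rho e-z\end{pmatrix}.$$

Suppose $x,y\ge0$ and $xy=0$. If $v=0$, then $(z,w)$ solves (1.4). If $v\ne0$, then (1.4) has no solution. Otherwise it would have one at a vertex of its feasible set, so with $\bar z<\rho e$, and

$$(z-\bar z)_i(M(z-\bar z))_i=-\bar z_iw_i-z_i\bar w_i-v_i(\rho-\bar z_i)\le0$$

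for all $i$, strictly where $v_i>0$. This contradicts column sufficiency. So it suffices to solve the enlarged problem.

For $\hat D=\operatorname{diag}(D,E)$ put $H=DE$, $C=(I+H^2)^{-1/2}$ and $X=C\,G(CD)\,C$, where $G$ belongs to $M$. Block elimination gives $\det(I+\hat DA\hat D)=\det(I+H^2+DMD)>0$. The coefficients of this polynomial in the entries of $\hat D^2$ are thus nonnegative, so $A$ is $P_0$. It also gives

$$(I+\hat DA\hat D)^{-1}=\begin{pmatrix}X&-XH\\HX&I-HXH\end{pmatrix}.$$

Let $i'\in\{i,k+i\}$ and $j'\in\{j,k+j\}$ be distinct. The entry $(i',j')$ equals $G_{ij}(CD)$ times a factor of modulus less than one, whose sign depends only on the block. Therefore $\theta_{i'j'}(A)\le\theta_{ij}(M)$ if $i\ne j$, and $\theta_{i'j'}(A)=0$ if $i=j$. A pair with $\theta_{i'j'}(A)>t$ thus yields the required pair for $M$.

Choose a positive integer $\tau=2^{O(L)}$ with $\|Mz+q\|\le\tau/4$ for $0\le z\le\rho e$, and put $\mu_0=\rho\tau/2$. Start at $z=\rho e/2$, $v=\tau e$, where all $a_i\in[\frac34\mu_0,\frac54\mu_0]$.

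At any feasible point with all $a_i\le3\mu_0$, one of $z_i,\rho-z_i$ is at least $\rho/2$, so one of $w_i,v_i$ is at most $3\tau$. As $|w_i-v_i|\le\tau/4$, every coordinate of $(x,y)$ is at most $U:=\max\{\rho,4\tau\}$.

*The algorithm.* There are $T=O(L)$ rounds, with targets $\mu=\mu_0,\mu_0/2,\mu_0/4,\dots$. The last target $\mu_1=2^{-O(L)}$ is chosen so that $n\sqrt{3\mu_1}<1/\Gamma$, where $\Gamma=2^{O(L)}$ bounds the subdeterminants of $A$. A round consists of legs $j=1,\dots,n$. In leg $j$ we take steps for index $j$ as long as $a_j>\mu$. We shall maintain

$$\mu/3\le a_i\le3\mu\quad\text{for all }i. \tag{2.3}$$

Then Lemma 2.1 applies, and all coordinates lie in $[\mu_1/(3U),U]$. Their logarithms lie in an interval whose length is at most some integer $\Lambda=O(L)$.

Put $K=4000n^2(t+\Lambda)$. Let $\varepsilon$ be $1/(nTK)$ times a sufficiently small absolute rational constant. All constants in the terms $O(\varepsilon)$ below are absolute.

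To take a step, let $h$ be as in Lemma 2.1 and $\zeta^0=0$. Obtain $\zeta^{m+1}$ by truncating the coordinates of $h\Phi(\zeta^m)$ toward zero to multiples of $\varepsilon$. Stop at $m=\lceil\log_2(1/\varepsilon)\rceil$ and put $\zeta^*=(\xi^*,\eta^*)=h\Phi(\zeta^m)$. We make two tests.

(i) As the iterates are generated, check (2.2) for all $\nu$ and all pairs of iterates. A failure at $\nu\in\{i,n+i\}$ proves that $i\ne j$ and $\theta_{ij}(A)>t$.

(ii) Check whether some $i\ne j$ has had $\xi^*_i/h>4t$ at one step of the current leg and $\xi^*_i/h<-4t$ at another. By Lemma 2.1(a), this too proves $\theta_{ij}(A)>t$.

In either event we stop and report the pair. Assume from now on that neither occurs. The iterates then stay in $Q$, and

$$\|\zeta^{l+1}-\zeta^l\|\le\tfrac12\|\zeta^l-\zeta^{l-1}\|+2\varepsilon.$$

Hence $\|\zeta^*-\zeta^m\|\le6\varepsilon$.

The point $(x\circ(e+\xi^*),y\circ(e+\eta^*))$ satisfies the linear equations. Round its first part to a point $x'$ of a fixed dyadic grid, and put $y'=Ax'+b$. A grid with $O(L+\log(1/\varepsilon))$ binary places changes every coordinate by a relative amount of at most $\varepsilon$. The new point is $(x',y')$. By (2.1),

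$$\xi^*_i(1+\eta^m_i/2)+\eta^*_i(1+\xi^m_i/2)=-hI_{ij}.$$

Consequently $(1+\xi_i^*)(1+\eta_i^*)=1-hI_{ij}+O(\varepsilon)$, and

$$\ln(a'_i/a_i)=I_{ij}\ln(1-h)+O(\varepsilon). \tag{2.4}$$

*The number of steps.* We show by induction on the steps that (2.3) holds and that no leg reaches $K$ steps. Over at most $nTK$ steps, the errors in (2.4) total less than $1/10$. Apart from these errors, a product changes only when it exceeds the current target, and then by a factor $1-h\ge23/24$. It was at most $2\mu$ at the end of its leg in the preceding round, or at the start. Together with the initial bounds this gives (2.3). By (2.4), the values of $h$ in a leg sum to at most $\ln9+1/10<3$.

For a step of leg $j$ put $\lambda_i=\ln(x'_i/x_i)$. For $i\ne j$,

$$\ln(1+\xi_i^*)=\lambda_i+O(\varepsilon),\qquad\ln(1+\eta_i^*)=-\lambda_i+O(\varepsilon).$$

Also $|\xi_j^*|,|\eta_j^*|\le4h$ by Lemma 2.1(a). Therefore

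$$\|\zeta^*\|\le4h+2\sum_{i\ne j}|\lambda_i|+O(\varepsilon).$$

Test (i), applied to $\zeta^0$ and $\zeta^m$, gives $\|h\Phi(0)\|\le\frac32\|\zeta^*\|+3\varepsilon$. By the definition of $h$, every step thus satisfies

$$\delta/2=ht+\|h\Phi(0)\|\le7ht+3\sum_{i\ne j}|\lambda_i|+O(\varepsilon). \tag{2.5}$$

Consider the first $K'\le K$ steps of the leg. By test (ii), each $i\ne j$ has a sign $\sigma_i$ with $\sigma_i\xi^*_i\le4ht$ at all these steps. Hence $\sigma_i\lambda_i\le8ht+O(\varepsilon)$. The sum of the $\lambda_i$ over these steps telescopes and has modulus at most $\Lambda$. So, summing over the steps,

$$\sum|\lambda_i|=2\sum(\sigma_i\lambda_i)_+-\sigma_i\sum\lambda_i\le48t+\Lambda+O(K\varepsilon).$$

Summing (2.5) now yields

$$\frac{K'}{24n}\le21t+3n(48t+\Lambda)+1\le166n(t+\Lambda).$$

Thus $K'<K$, which completes the induction. There are $O(k^3L(t+L))$ steps in all. Each requires $O(\log(1/\varepsilon))$ linear systems with data of length $(L+\log t)^{O(1)}$.

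*Termination.* At the final point select the smaller member of each pair $(x_i,y_i)$. The sum of the selected coordinates is an affine function of $x$ with integer coefficients. It is nonnegative on the feasible polyhedron, and its current value is less than $1/\Gamma$. Its minimum is attained at a vertex, whose coordinates have a common denominator at most $\Gamma$. So the minimum is zero, and one linear program gives an exact solution of the enlarged problem. □

It remains to find a good row scaling. The idea of learning it from unsuccessful runs is due to E.-Nagy and Végh [4], who use the ellipsoid method. Since Lemma 2.2 reports a pair of indices, a doubling rule suffices here. We analyze it with the usual maximum-product potentials, as in [9].

**2.3 Theorem** (Solution of problems with one-sided bounds) There is a deterministic algorithm which, given a rational $q$ and a rational column sufficient $M$ with $\theta^*(M)<\infty$, solves (1.4) or concludes correctly that it has no solution, in

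$$(1+\theta^*(M))\,L^{O(1)}$$

bit operations. In particular it takes $\sqrt\gamma\,L^{O(1)}$ bit operations if some positive row scaling of $M$ obeys half of the bounds with constant $\gamma$. The algorithm is given only $M$ and $q$.

**Proof** Clearing denominators leaves all $\theta_{ij}$ unchanged and increases $L$ polynomially, so assume the data are integral. All $\theta_{ij}$ are finite, and Lemma 1.2(a) gives $\theta_{ij}\le2^L$.

Run phases $t=1,2,4,\dots$. A phase starts with $s=e$ and applies Lemma 2.2, with threshold $2t$, to $(S^2M,S^2q)$. This problem is column sufficient and has the same solutions $z$ as (1.4). If a pair $(i,j)$ is reported, double $s_j$ and repeat. Abandon the phase if some $s_j$ exceeds $2^{kL}$. A phase makes at most $k^2L+1$ calls, on data of length $L^{O(1)}$.

Suppose $t>\theta^*(M)$, and give the arc $i\to j$ the weight $\theta_{ij}/t$. By Lemma 1.2(b), the product of the weights around any cycle is at most one. Let $s_j^*$ be the largest product along a walk ending at $j$, the empty walk counting as one. Then

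$$1\le s_j^*\le2^{kL},\qquad s_i^*\theta_{ij}/t\le s_j^*.$$

If $s\le s^*$ and $(i,j)$ is reported, then $\theta_{ij}s_i/s_j>2t$, so $2s_j<s_i\theta_{ij}/t\le s_j^*$. Thus $s\le s^*$ throughout, and the phase is not abandoned. The last phase therefore has $t\le\max\{1,2\theta^*\}\le2^{L+1}$, which proves the running time. The second assertion follows from Theorem 1.3(a). □

For sufficient matrices, Kojima, Megiddo, Noma and Yoshise [8] obtained a running time linear in $\kappa$, and E.-Nagy and Végh [4] replaced $\kappa$ by $\kappa^*$. Ma, Végh and Vladu [9] reduced the dependence to a square root, giving $\sqrt{1+\kappa^*}\,L^{O(1)}$. By (1.6), Theorem 2.3 contains that bound. We have not tried to minimize the degree of the polynomial in $L$, and the iteration count of [9] is much smaller than ours when $\kappa$ is small.

The next result gives classes on which the parameter vanishes, whatever the magnitudes of the entries. Form a digraph with an arc $l\to l'$ of the sign of $-M_{ll'}$ for each nonzero off-diagonal entry. The sign of a path is the product of the signs of its arcs.

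**2.4 Theorem** Let $M$ be a P-matrix such that, for each pair $i<j$, the minors $m_B$ do not take both signs. Then $\theta^*(M)=0$, so (1.4) with rational data is solved in polynomial time. The hypothesis holds if, for each $i<j$, all simple paths from $i$ to $j$ have the same sign. In particular it holds for K-matrices and for lower Hessenberg P-matrices.

**Proof** By Lemma 1.2(a), $\theta_{ij}=0$ for $i<j$, and the remaining $\theta_{ij}$ are finite. Take $s_i=\varepsilon^i$ in Lemma 1.2(b) and let $\varepsilon\to0$.

For the path criterion, group the terms of $m_B$ by the cycle through the bordering row and column. This gives the classical expansion [12]

$$-m_B=\sum_\pi p_{B\setminus\pi}\prod_{(l,l')\in\pi}(-M_{ll'}), \tag{2.6}$$

where $\pi$ runs over the simple paths from $i$ to $j$ with interior vertices in $B$. In a K-matrix every arc is positive. If $M_{ll'}=0$ for $l'>l+1$, the only possible simple path from $i$ to $j>i$ is $i,i+1,\dots,j$. □

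Reversing the order of the indices covers upper Hessenberg P-matrices. K-matrices and Hessenberg P-matrices were already known to be tractable, by the separate combinatorial methods of Chandrasekaran [1] and of Gärtner and Sprecher [6]. Theorem 2.3 handles them and the matrices of bounded optimized handicap by one algorithm. The following examples compare it with the earlier classes.

**2.5 Example** (a) For $\beta\ge1$ let

$$M=\begin{pmatrix}1&-\beta&0\\0&1&-\beta\\1/\beta&0&1\end{pmatrix}.$$

The determinant is $1+\beta$ and all other principal minors are $1$. Every $m_B$ is at most $1$ and every $g_B$ is at least $2$, so all $\theta^-_{ij}\le1/4$. By Theorem 1.3(b), $\bar zw\le zw$. Thus the bound on $\bar z$ in [11, Theorem 1.1(a)] holds with its original constant. Yet $\theta^+_{12}\ge\beta/4$ and $\theta^-_{21}=1/(2+2\sqrt{1+\beta})$, so (1.6) gives

$$1+4\kappa^*(M)\ge\big(\sqrt{1+\beta}-1\big)/2.$$

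For integer $\beta$ this is exponential in the encoding length.

(b) The matrix used in [4, Proposition 1.6] to show that $\kappa^*$ can be exponential is

$$M_\alpha=\begin{pmatrix}1&\alpha&-1\\-1&1&\alpha\\\alpha&-1&1\end{pmatrix},\qquad\alpha\ge3.$$

Its principal minors are $1$, $1+\alpha$ and $\alpha^3+3\alpha$. The minors $m_B$ are $\alpha,\alpha-1$ for the pair $(1,2)$ and $-1,-1-\alpha^2$ for the pair $(2,1)$. By cyclic symmetry $\theta(M_\alpha)=0$, while Lemma 1.2(a) gives $4\theta^+_{21}\theta^-_{12}\ge(1-o(1))\alpha$.

Now let $k\ge3$, and form the direct sum of $M_\alpha$ with any positive definite matrix of order $k-3$. It has $\theta\le1/2$. By continuity, all matrices $M$ in some neighborhood of it are P-matrices with $\theta(M)<1$ and $1+4\kappa^*(M)\ge(1-o(1))\alpha$. Almost all of them have no zero entry.

They also avoid the tractable classes of hidden K-matrices [10] and their transposes [13]. If $M^T$ is hidden K, there is a vector $u>0$ with $M_{BB}^{-1}u_B\ge0$ for all $B$ [13]. Taking $B=\{1,2\},\{2,3\},\{3,1\}$ and multiplying gives

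$$M_{11}M_{22}M_{33}\ge M_{12}M_{23}M_{31},$$

which is false in a small neighborhood. The same inequality follows if $M$ is hidden K.

We end by showing that two of the hypotheses cannot simply be dropped. The general linear complementarity problem is NP-complete [2], even for $P_0$-matrices [8].

**2.6 Theorem**

(a) Deciding solvability of (1.4) is NP-hard for $P_0$-matrices with $\theta(M)=0$.

(b) Unless NP = RP, no polynomial algorithm solves all solvable instances of (1.4) in which the inequalities $\bar z_iw_i\le4zw$ hold for all $i$, all feasible points and all solutions of the given $q$ alone.

**Proof** Take a formula in conjunctive normal form in which no clause contains a variable twice.

(a) For each Boolean variable introduce components $x_l,u_l,u'_l$ of $z$, whose complementary components of $w$ are $0$, $u_l-x_l+1$ and $u'_l+x_l-1$. Complementarity forces $u_l=(x_l-1)_+$ and $u'_l=(x_l-1)_-$. Let these represent the two literals. For each clause introduce one further component of $z$, whose complement is the sum of the clause's literals minus one.

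A solution makes at most one of $u_l,u_l'$ positive, and so yields a satisfying assignment. Conversely, a satisfying assignment yields a solution with $x_l\in\{0,2\}$ and the clause components of $z$ equal to zero. The matrix is triangular with nonnegative diagonal, hence $P_0$. Its digraph has at most one path between any two vertices, so $\theta(M)=0$ by (2.6) and Lemma 1.2(a).

(b) Suppose the formula has exactly one satisfying assignment $\bar x$. Write its clauses as $Cx\ge f$, with $f$ integral and $C$ having entries $0,\pm1$. Let

$$z=(x,u),\qquad w=(e-x,\ Cx-f+e/2).$$

The only solution is $\bar z=(\bar x,0)$. For a feasible point put $\phi=\sum_l\min\{x_l,1-x_l\}$, so that $\phi\le2zw$. If $\phi<1/2$, the nearest $0$–$1$ vector $x'$ satisfies $Cx'>f-e$. Hence $x'=\bar x$ and $\bar z_iw_i\le\phi\le2zw$. If $\phi\ge1/2$, then $\bar z_iw_i\le1\le4zw$. An algorithm as in (b) would therefore find unique satisfying assignments in polynomial time, which implies NP = RP [14]. □

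We have not shown that $\theta^*$ is polynomially bounded for all P-matrices, so these results do not settle the complexity of the general P-matrix problem.
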